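# Minimax bounds for private multi-label learning with noisy labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label learning, every training record carries $k$ labels, and a predictor is required for each of them. The usual approach under differential privacy is to learn the labels separately and compose, at a cost of $\sqrt k$ in sample size. This cost is unavoidable under arbitrary label noise. Under the standard margin conditions, however, known bounds leave it anywhere between $k^{1/3}$ and $k^{1/2}$, even for thresholds. In this work, we determine the cost up to logarithmic factors. Under Tsybakov noise with exponent $\kappa\ge1$, the worst case over finite classes is
$$k^{\min\left\{\frac{2\kappa-1}{2\kappa+1},\ \frac12\right\}}.$$
Thus composition can be improved by a power of $k$ exactly when $\kappa<3/2$. We also obtain matching bounds for agnostic learning when the optimal error is small.

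## 1 Introduction

Many prediction problems attach a large number of labels to each individual. A medical record may list thousands of diagnoses, and a user profile thousands of interests. These labels are noisy, correlated and sensitive. Without privacy, their number $k$ affects the sample complexity at most logarithmically. With differential privacy (Dwork et al., 2006), each released predictor can reveal something more about the same individual.

Private learning of a single label has been studied extensively, for finite classes (Kasiviswanathan et al., 2011) and for Littlestone classes (Ghazi et al., 2021; Moran and Yan, 2026). The closest work to ours is that of Bun, Nissim and Stemmer (2016), who introduced the problem with $k$ labels. They gave general learners with cost $\sqrt k$ and proved this optimal in the agnostic model. For noiseless labels, they removed the dependence on $k$ for point functions and for parities under the uniform distribution, and they proved a lower bound of $\tilde\Omega(k^{1/3})$ for thresholds.

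Much less is known between the noiseless and agnostic models. In non-private learning, this range is described by the margin conditions of Massart and Nédélec (2006) and Tsybakov (2004), or by the error of the best predictor. To our knowledge, it was open whether any of these conditions allows a general private learner to beat $\sqrt k$.

We resolve this question. Theorem 1 gives a private learner for every finite class, allowing arbitrary dependence among the labels. Theorem 2 gives a lower bound for every private algorithm. Together they yield the following worst-case rates for excess Hamming risk $\alpha$ and privacy parameter $\varepsilon$. The table is for large $k$ and omits logarithmic factors, including those in the sizes of the class and the domain. Theorems 3 and 4 give the precise ranges.

| Noise condition | Sample complexity |
|---|---|
| Massart, margin $\gamma\le\varepsilon$ | $k^{1/3}/(\alpha\gamma^{4/3}\varepsilon^{2/3})$ |
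| Tsybakov, $1<\kappa<3/2$ | $\gamma^{-\frac4{2\kappa+1}}\big(k/(\alpha^3\varepsilon^2)\big)^{\frac{2\kappa-1}{2\kappa+1}}$ |
| Tsybakov, $\kappa\ge3/2$ | $\sqrt k/(\alpha\varepsilon)$ |
| Agnostic, optimal error $w\ll\alpha$ | $\sqrt{kw}/(\alpha^{3/2}\varepsilon)$ |

## 2 Preliminaries

Let $\mathcal X$ be a finite input space and $\mathcal F\subseteq\{-1,1\}^{\mathcal X}$ a class of predictors. A record is a pair $(x,y)\in\mathcal X\times\{-1,1\}^k$, and training records are drawn i.i.d. from a distribution $P$. For $A\subseteq\mathcal X$, we write $P(A)$ for the probability that $x\in A$.

The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides factors polynomial in $\log|\mathcal F|$, $\log|\mathcal X|$, $\log k$ and the logarithms of the inverse accuracy, noise and privacy parameters.

**The Hamming loss.** The excess normalized Hamming risk of $h=(h_1,\dots,h_k)$ is
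$$\mathcal E_P(h)=\frac1k\sum_{j=1}^k\Big(P[h_j(x)\ne y_j]-\min_{f\in\mathcal F}P[f(x)\ne y_j]\Big).$$
If $f_j^*$ attains the $j$-th minimum, the $j$-th summand is at most $P(h_j\ne f_j^*)$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ that differ in one record. This must hold whether or not the datasets satisfy a noise condition. Throughout, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$.

**Noise conditions.** We consider two families of distributions. Neither restricts the dependence among the labels.

**Definition 1 (Noise families).** For $\kappa\ge1$ and $\gamma\in(0,1]$, the family $\mathcal P_{\kappa,\gamma}$ contains $P$ if, for each $j$, some $f_j^*\in\mathcal F$ satisfies
$$\mathbb E\big[y_jf_j^*(x)\mathbf 1[x\in A]\big]\ge\gamma P(A)^\kappa\qquad\text{for all }A\subseteq\mathcal X.$$
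The family $\mathcal P^{\rm ag}_w$ contains $P$ if $\min_{f\in\mathcal F}P[f(x)\neq y_j]\le w$ for each $j$.

The first condition is Tsybakov's, and $\kappa=1$ is Massart's. It forces $f_j^*$ to agree with the sign of $\mathbb E[y_j\mid x]$, so $(f_1^*,\dots,f_k^*)$ is the Bayes predictor for the Hamming loss (Bello et al., 2019, Proposition 1).

**Synthetic data.** We use the following consequence of a theorem of Ghazi et al. (2025).

**Proposition 1.** *Let $\mathcal Q$ be a family of subsets of $\mathcal X$ and let $\tau\in(0,1)$. There is an $(\varepsilon,\delta)$-private algorithm that returns a nonnegative measure $\nu$ on $\mathcal X$ such that, with probability at least $1-\beta$,*
$$\tfrac12P(A)-\tau\le\nu(A)\le2P(A)+\tau\qquad\text{for all }A\in\mathcal Q.\tag{1}$$
*It uses $\tilde O(\log(2|\mathcal Q|)/(\tau\varepsilon))$ records, where $\tilde O$ also hides powers of $\log\log|\mathcal Q|$.*

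(Deferred proofs appear in Appendix A.)

### 2.1 Minimax sample complexity under privacy

For a family $\mathcal P$, let $n^*(\mathcal P)$ be the least $n\ge1$ for which some $(\varepsilon,\delta)$-private algorithm satisfies
$$\sup_{P\in\mathcal P}\ \mathbb E_{S\sim P^n}\big[\mathcal E_P(\mathcal A(S))\big]\le\alpha.$$
The algorithm may return predictors outside $\mathcal F$. Running the exponential mechanism (McSherry and Talwar, 2007) on each label and composing gives, for every family,
$$n^*(\mathcal P)=\tilde O\Big(\frac{\sqrt k}{\alpha\varepsilon}+\frac1{\alpha^2}\Big).\tag{2}$$
This is the composition baseline of Bun et al. (2016).

## 3 Upper bound for private multi-label learning

We first introduce a condition that covers both noise families.

**Definition 2 (Margin at a resolution).** A distribution $P$ has margin $g\in(0,1]$ at resolution $\eta$, with witnesses $f_1^*,\dots,f_k^*\in\mathcal F$, if
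$$\mathbb E\big[y_jf_j^*(x)\mathbf 1[x\in A]\big]\ge gP(A)$$
for every $j$ and every $A\subseteq\mathcal X$ with $P(A)>\eta$.

**Theorem 1.** *Let $0<\eta\le\alpha/(60\ln(4/\beta))$. There is an $(\varepsilon,\delta)$-private algorithm that uses*
$$\tilde O\left(\frac1{g^2\eta}+\frac1{g\eta\varepsilon}+\frac{\sqrt{k\eta}}{g\,\varepsilon\,\alpha^{3/2}}\right)\tag{3}$$
*records and returns $h_1,\dots,h_k\in\mathcal F$ with the following guarantee. If $P$ has margin $g$ at resolution $\eta$, then with probability at least $1-\beta$ we have $P(h_j\ne f_j^*)\le\alpha$ for all $j$.*

*Proof.* The learner estimates each label to accuracy $\eta$ and blurs the estimate to accuracy $\alpha$. Occasionally it retires a region of the input space, together with all records in it. We arrange that the privacy loss of a record in each round is controlled by its probability of being retired in that round.

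Charging records individually and removing them is an idea from Kaplan et al. (2021), Feldman and Zrnic (2021) and Cohen and Lyu (2023). Ghazi et al. (2025) also remove regions in this way. Releasing the input distribution once for all labels follows Bun et al. (2016).

**Construction of the learner.** Split the data into two parts. The second part, $S$, has $n$ records. Set
$$K=\Big\lfloor\frac{\alpha}{20\eta}\Big\rfloor,\qquad\tau=K\eta,\qquad\zeta=\frac\beta{20kn},\qquad M=\ln\frac{6|\mathcal F|}\zeta,\qquad s=\frac{2\ln(6/\delta)}\varepsilon,$$
$$\lambda=\min\Big\{\frac1{200s},\ \frac g{2000M},\ \frac{K^{3/2}}{5000\,sM\sqrt k}\Big\},\qquad\theta=(100s\lambda)^2,\qquad b=\frac M\tau.$$
Then $K\ge2\ln(4/\beta)$, $\alpha/40\le\tau\le\alpha/20$ and $\theta\le1/4$. We choose $n$ so that
$$n\ge\frac{4M}{\lambda g\eta}.\tag{4}$$
Since $M$ is logarithmic in $n$, this is possible within the bound (3).

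Let $\mathcal Q$ consist of all unions of at most $K$ sets of the form $\{f\ne f'\}$ with $f,f'\in\mathcal F$. Then $\ln|\mathcal Q|\le2K\ln|\mathcal F|$. From the first part of the data, compute $\nu$ by Proposition 1 with failure probability $\beta/4$. This takes $\tilde O(1/(\eta\varepsilon))$ records.

The learner keeps an *active region* $U$, initially $\mathcal X$. In round $j=1,\dots,k$, it defines
$$d(f,f')=\nu\big(U\cap\{f\ne f'\}\big),\qquad\omega(f,f')=\min\{1,\,b^2d(f,f')^2\},$$
$$\mathrm{err}(f)=\big|\{i:x_i\in U,\ f(x_i)\ne y_{ij}\}\big|,$$
and the following distributions on $\mathcal F$:
$$\pi(f)\propto e^{-\lambda\,\mathrm{err}(f)},\qquad Q_f(h)\propto e^{-b\,d(f,h)}.$$
It then makes two releases, using independent randomness.

1. *Answer.* Draw $f\sim\pi$ and release $h_j\sim Q_f$.
2. *Notice.* Draw fresh independent $f,f'\sim\pi$. With probability $\theta\,\omega(f,f')$, release $(f,f')$ and *retire* the piece $U\cap\{f\ne f'\}$ by deleting it from $U$. Otherwise release $\bot$.

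The active region is a function of the notices alone.

**Effect of one record on one round.** Fix an arbitrary $\nu$, an arbitrary dataset $S$, and a record of $S$ with input $x$. We compare the runs with and without this record, in either order, using the same parameters. A tilde marks the second run.

Condition on a common history. If $x\notin U$, the round has the same law in both runs. Suppose that $x\in U$, and let $H$ be the probability that the first run retires $x$ in this round.

The ratio $\tilde\pi(f)/\pi(f)=1+\phi(f)$ lies in $[e^{-\lambda},e^\lambda]$ and depends only on $f(x)$. Partition $\mathcal F$ by the value of $f(x)$ into $\mathcal F_0$ and $\mathcal F_1$, named so that $u=\pi(\mathcal F_1)\le1/2$. If $u=0$ the two laws coincide, so assume $u>0$. Both runs have the same conditional distributions $\pi_0,\pi_1$ on the two parts. Moreover,
$$|\tilde u-u|\le2\lambda u,\qquad|\phi|\le2\lambda\ \text{ on }\mathcal F,\qquad|\phi|\le4\lambda u\ \text{ on }\mathcal F_0.$$
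With $D=\mathbb E_{\pi_0\otimes\pi_1}[\omega]$, we have
$$H=2u(1-u)\theta D\ge u\theta D.\tag{5}$$
We now bound the divergence $\chi^2=\sum_o(\tilde V(o)-V(o))^2/V(o)$ between the laws $V,\tilde V$ of each release.

For the answer, the triangle inequality gives $Q_f\le e^{2bd(f,f')}Q_{f'}$, and likewise with $f,f'$ exchanged. Hence
$$\sum_h\frac{(Q_f(h)-Q_{f'}(h))^2}{Q_f(h)+Q_{f'}(h)}\le2\tanh^2\big(b\,d(f,f')\big)\le2\omega(f,f').$$
The left side is jointly convex in the two distributions. Let $\bar Q_0,\bar Q_1$ be the averages of $Q_f$ under $\pi_0,\pi_1$. Using $1-u\ge u$, we get
$$\chi^2_{\rm ans}=(\tilde u-u)^2\sum_h\frac{(\bar Q_1(h)-\bar Q_0(h))^2}{(1-u)\bar Q_0(h)+u\bar Q_1(h)}\le8\lambda^2uD.\tag{6}$$

For the notice, $\sqrt\omega$ is a pseudometric, so $\omega(f,f')\le2\omega(f,f'')+2\omega(f'',f')$. Drawing $f''$ from the opposite part shows that the mean of $\omega$ is at most $4D$ under both $\pi_0\otimes\pi_0$ and $\pi_1\otimes\pi_1$.

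The relative change in the probability of the notice $(f,f')$ is $\psi=(1+\phi(f))(1+\phi(f'))-1$. We always have $|\psi|\le6\lambda$, and $|\psi|\le12\lambda u$ when $f,f'\in\mathcal F_0$. Therefore
$$\sum_{f,f'}\pi(f)\pi(f')\,\theta\omega\,\psi^2\le\theta\big[36\lambda^2(2uD+4u^2D)+144\lambda^2u^2\cdot4D\big]\le432\,\theta\lambda^2uD.$$
By Cauchy–Schwarz, the outcome $\bot$ contributes at most $\theta/(1-\theta)\le1$ times this sum. Thus
$$\chi^2_{\rm not}\le864\,\theta\lambda^2uD\le864\lambda^2H.\tag{7}$$
The two releases are independent and $\chi^2_{\rm not}\le1$. By (5)–(7), the whole round satisfies
$$\chi^2=(1+\chi^2_{\rm ans})(1+\chi^2_{\rm not})-1\le232\lambda^2uD\le232\lambda^2H/\theta.\tag{8}$$

**Privacy of the transcript.** We treat two transcripts at once. For the full transcript, put $a=s$. For the transcript of notices alone, put $a=1/(200\lambda)$. In both cases $1\le a\le1/(200\lambda)$, and (8) or (7) gives $\chi^2\le H/(20a^2)$ in every round with $x\in U$.

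Let $\xi=\tilde V/V-1$ for such a round. Under $V$, it has mean zero and second moment $\chi^2$. The round uses at most three draws from $\pi$, so $e^{-3\lambda}\le1+\xi\le e^{3\lambda}$. Since $3\lambda(a+2)\le1$, these bounds and Taylor's theorem give
$$e^{-1}\le(1+\xi)^{-a}\le1-a\xi+3a^2\xi^2.$$

Let $L_j$ be the log-likelihood ratio of the first run to the second after $j$ rounds. Define $Z_j=e^{aL_j}$ if $x$ is still active, and $Z_j=\frac12e^{aL_j}$ otherwise. While $x$ is active, in the first run,
$$\mathbb E\Big[\frac{Z_j}{Z_{j-1}}\,\Big|\,\text{history}\Big]\le1+3a^2\chi^2-\frac H{2e}\le1+\frac{3H}{20}-\frac H{2e}\le1.$$
Once $x$ is retired, $Z_j$ is constant. Hence $\mathbb E[e^{aL_k}]\le2$, and Markov's inequality gives
$$\mathbb P\big[L_k>\ln(6/\delta')/a\big]\le\delta'/3\qquad\text{for every }\delta'\in(0,1).$$

This holds for both deletion and insertion of a record, and a replacement is a deletion followed by an insertion. Since $1+e^{1/2}<3$, the transcript is $(2\ln(6/\delta')/a,\ \delta')$-private whenever the first parameter is at most one. We obtain two conclusions.

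* The full transcript is $(\varepsilon,\delta)$-private in $S$ for every $\nu$. The first part of the data enters only through $\nu$, so the whole learner is $(\varepsilon,\delta)$-private.
* The notices alone are $(400\lambda M,\zeta)$-private in $S$.

**Accuracy on the active region.** The region $U$ depends on earlier labels, whose noise may be correlated with that of label $j$. The second conclusion controls this dependence, because privacy implies generalization (Dwork et al., 2015; Bassily et al., 2016).

Condition on $\nu$. Fix a round $j$, its initial active region $U$, and one of its three draws $f\sim\pi$. Given $U$, the draw is $(2\lambda,0)$-private. Hence $(U,f)$ is $(\varepsilon',\zeta)$-private with $\varepsilon'=500\lambda M\le g/4$.

Let $A=U\cap\{f\ne f_j^*\}$ and $I=\mathbf 1[P(A)>\eta]$. Define two predicates on records, both determined by $(U,f)$:
$$\varphi^\pm(x,y)=I\cdot\mathbf 1[x\in A,\ y_j=\pm f_j^*(x)].$$
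Write $P\varphi$ and $P_n\varphi$ for their population and sample means. Replacing a record by an independent copy and applying privacy in each direction yields
$$\mathbb E[P_n\varphi^+]\ge e^{-\varepsilon'}\mathbb E[P\varphi^+]-\zeta,\qquad\mathbb E[P_n\varphi^-]\le e^{\varepsilon'}\mathbb E[P\varphi^-]+\zeta.$$
We have $P\varphi^++P\varphi^-=IP(A)$, and Definition 2 gives $P\varphi^+-P\varphi^-\ge gIP(A)$. Therefore
$$\mathbb E[P_n\varphi^+-P_n\varphi^-]\ge(g-2\varepsilon')\,\mathbb E[IP(A)]-2\zeta\ge\frac{g\eta}2\,\mathbb E[I]-2\zeta.$$

On the other hand, $P_n\varphi^+-P_n\varphi^-=I\,(\mathrm{err}(f)-\mathrm{err}(f_j^*))/n$. Under $\pi$, the difference of errors exceeds $M/\lambda$ with probability at most $|\mathcal F|e^{-M}\le\zeta$. By (4),
$$\mathbb E[P_n\varphi^+-P_n\varphi^-]\le\frac{g\eta}4\,\mathbb E[I]+\zeta.$$
It follows that $\mathbb E[I]\le12\zeta/(g\eta)\le3n\zeta$. Except with probability $9kn\zeta$, all $3k$ draws thus satisfy
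$$P\big(U\cap\{f\ne f_j^*\}\big)\le\eta.\tag{9}$$

**Size of the retired region.** Call a retired piece *light* if its $\nu$-mass is at most $10\eta$. Given the past, a round retires a light piece with probability at most
$$\theta b^2(10\eta)^2=\frac{100\,\theta M^2}{K^2}\le\frac K{25k}.$$
By the Chernoff bound, fewer than $K/2$ light pieces are retired, except with probability $(2e/25)^{K/2}\le\beta/4$. Assume this event, together with (1) and (9).

By (9), every retired piece has $P$-mass at most $2\eta$. As long as at most $K$ pieces have been retired, their union $W=\mathcal X\setminus U$ belongs to $\mathcal Q$, and so
$$P(W)\le2\tau,\qquad\nu(W)\le5\tau=5K\eta.\tag{10}$$
The pieces are disjoint. If a $K$-th piece were retired, (10) would force at least $K/2$ pieces to be light, a contradiction. Hence (10) holds throughout the run.

**Accuracy of the answers.** Let $f$ be the draw behind $h_j$. The normalizing constant of $Q_f$ is at least one, so $d(f,h_j)>\tau$ has probability at most $|\mathcal F|e^{-M}\le\zeta$. Otherwise, (10) gives $\nu(h_j\ne f)\le6\tau$, and (1) gives $P(h_j\ne f)\le14\tau$. By (9) and (10), $P(f\ne f_j^*)\le3\tau$. Thus $P(h_j\ne f_j^*)\le17\tau\le\alpha$.

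The total failure probability is at most $\beta/4+\beta/4+9kn\zeta+k\zeta\le\beta$. ∎

## 4 Information-theoretic lower bound

We next show that a private learner cannot locate many thresholds, even coarsely, when neighboring thresholds are statistically close.

**Definition 3 (Threshold chain).** Fix an integer $N\ge1$, a mass $r\in(0,1/2]$, and an odd nondecreasing function $G$ from the half-integers in $(-N,N)$ to $(-1,1)$. For $t\in\{0,\dots,N\}^k$, define $P_t$ as follows. With probability $1-r$, we have $x=0$ and all labels equal $+1$. Otherwise $x$ is uniform on $\{1,\dots,N\}$, and given $x$ the labels are independent with
$$\mathbb E[y_j\mid x]=G(t_j+\tfrac12-x).$$
The *step divergence* of the chain is
$$\chi=\frac rN\sum_{v=-N+1/2}^{N-3/2}\frac{(G(v+1)-G(v))^2}{1-G(v)^2}.$$

**Theorem 2.** *Suppose that $n\chi\le1$ and $\delta rn\le1/80$. Suppose also that an $(\varepsilon,\delta)$-private algorithm maps $n$ records to $\hat t\in[0,1]^k$ with*
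$$\frac1k\sum_{j=1}^k\mathbb E\big[(\hat t_j-t_j/N)^2\big]\le\frac1{100}\tag{11}$$
*under every $P_t$. Then $k\le4400\,\varepsilon^2N^2rn$.*

*Proof.* The chain is a noisy form of the code of Boneh and Shaw (1998), which Bun et al. (2016) applied to thresholds. We analyze it with a discrete version of the score attack of Cai et al. (2023). Draw $t_1,\dots,t_k$ independently and uniformly from $\{0,\dots,N\}$.

**Reduction to neighboring thresholds.** Let $\Phi_j(l)=\mathbb E[\hat t_j\mid t_j=l]$ and $q_l=(l+1)(N-l)/N^2$. For $0\le l\le N$, we have $q_l\in[0,1]$ and $q_{l-1}-q_l=(2l-N)/N^2$. Also $q_{-1}=q_N=0$. Summation by parts gives
$$J:=\sum_{j=1}^k\frac1{N+1}\sum_{l=0}^{N-1}q_l\big(\Phi_j(l+1)-\Phi_j(l)\big)=\frac2N\sum_{j=1}^k\mathbb E\Big[\hat t_j\Big(\frac{t_j}N-\frac12\Big)\Big].$$
The variance $v_0$ of $t_j/N$ is at least $1/12$. By (11) and Cauchy–Schwarz,
$$J\ge\frac{2k}N\Big(v_0-\frac{\sqrt{v_0}}{10}\Big)\ge\frac k{10N}.\tag{12}$$

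**Decomposition over records.** Let $1+\sigma_{ij}$ be the likelihood ratio of record $i$ when $t_j$ is increased by one. Explicitly, with $v=t_j+\frac12-x_i$,
$$\sigma_{ij}=\frac{y_{ij}\,(G(v+1)-G(v))}{1+y_{ij}G(v)},$$
and we set $\sigma_{ij}=0$ if $x_i=0$ or $t_j=N$. Given $t$ and $x_i$, the variables $\sigma_{i1},\dots,\sigma_{ik}$ are independent and centered. Moreover, $\mathbb E[\sigma_{ij}^2\mid t]\le\chi$. The increments of $G$ sum to at most two, so $\mathbb E[|\sigma_{ij}|\mid t]\le2r/N$.

Define
$$a_{ij}=q_{t_j}\,\sigma_{ij}\prod_{i'<i}(1+\sigma_{i'j}),\qquad T_i=\sum_{j=1}^k\hat t_j\,a_{ij}.$$
By a change of measure,
$$\Phi_j(l+1)-\Phi_j(l)=\mathbb E\Big[\hat t_j\Big(\prod_{i=1}^n(1+\sigma_{ij})-1\Big)\,\Big|\,t_j=l\Big].$$
Telescoping the product gives $J=\sum_i\mathbb E[T_i]$. The records are independent given $t$, so
$$\mathbb E[a_{ij}^2]\le\chi(1+\chi)^n\le e/n,\qquad\mathbb E|a_{ij}|\le2r/N.$$

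**Applying privacy.** Define $T_i'$ with the same coefficients $a_{ij}$, but run the algorithm after replacing record $i$ by a fixed record. Given $t$ and the data, both $|T_i|$ and $|T_i'|$ are at most $\sum_j|a_{ij}|$. Applying privacy to the positive and negative parts, and then averaging, gives
$$\mathbb E[T_i]\le\mathbb E[T_i']+2\varepsilon\,\mathbb E|T_i'|+4\delta kr/N.$$

The new output is independent of record $i$ given $t$ and the other records. Hence $\mathbb E[T_i']=0$ and $\mathbb E[T_i'^2]\le ek/n$. Since $T_i'$ vanishes when $x_i=0$, Cauchy–Schwarz gives $\mathbb E|T_i'|\le\sqrt{erk/n}$. Summing over $i$ and using (12),
$$\frac k{10N}\le2\varepsilon\sqrt{erkn}+\frac k{20N}.$$
Thus $k\le1600e\,\varepsilon^2N^2rn$. ∎

## 5 Relation of label noise to the cost of privacy

We now specialize the two bounds. The lower bounds use the threshold class $\mathcal T$ on $\{0,\dots,N_0\}$, where $N_0=\lceil C_0k/\varepsilon^2\rceil$ for a large universal constant $C_0$. Its members are the functions $f_l$ with $f_l(x)=+1$ if and only if $x\le l$. In the lower bounds we assume that $\alpha\le1/6400$ and $\delta\le\varepsilon/(80\sqrt k)$.

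**Theorem 3.** *Let $1\le\kappa\le3/2$, and put*
$$n_\kappa=\gamma^{-\frac4{2\kappa+1}}\Big(\frac k{\alpha^3\varepsilon^2}\Big)^{\frac{2\kappa-1}{2\kappa+1}}.$$
*For every finite class,*
$$n^*(\mathcal P_{\kappa,\gamma})=\tilde O\Big(n_\kappa+\frac{k^{\kappa/3}}{\gamma\alpha^\kappa\varepsilon}+\frac1{\gamma^2\alpha^{2\kappa-1}}\Big).\tag{13}$$
*For the class $\mathcal T$ and $\gamma\le1/8$,*
$$n^*(\mathcal P_{\kappa,\gamma})\ge c\,\min\Big\{\frac{n_\kappa}{\log(2k/\varepsilon)},\ \frac{\sqrt k}{\alpha\varepsilon}\Big\}.\tag{14}$$

For $1<\kappa<3/2$, we have $\frac\kappa3<\frac{2\kappa-1}{2\kappa+1}<\frac12$. Thus, once $k$ exceeds a polynomial in $1/\alpha$, $1/\gamma$ and $1/\varepsilon$, whose degree depends on $\kappa$, both bounds equal $n_\kappa$ up to logarithmic factors.

For $\kappa=1$ and $\gamma\le\varepsilon$, the second term of (13) is at most the first. Together with (2), this gives the rate
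$$\frac1\alpha\min\Big\{\frac{k^{1/3}}{\gamma^{4/3}\varepsilon^{2/3}},\ \frac{\sqrt k}\varepsilon\Big\},$$
up to logarithmic factors and additive terms independent of $k$. A Massart margin therefore starts to reduce the cost of privacy at $\gamma\approx(\varepsilon^2/k)^{1/8}$.

For $\kappa\ge3/2$, we have $\mathcal P_{\kappa,\gamma}\supseteq\mathcal P_{3/2,\gamma}$ and $n_{3/2}\ge\sqrt k/(\alpha\varepsilon)$. Hence (14) shows that the first term of (2) is optimal up to logarithmic factors.

The next result does not require the Bayes predictor to belong to the class.

**Theorem 4.** *Let $\alpha k^{-1/3}\le w\le\alpha/(480\ln(8/\alpha))$. For every finite class,*
$$n^*(\mathcal P^{\rm ag}_w)=\tilde O\Big(\frac{\sqrt{kw}}{\alpha^{3/2}\varepsilon}\Big).$$
*For the class $\mathcal T$, we have $n^*(\mathcal P^{\rm ag}_w)\ge c\sqrt{kw}/(\alpha^{3/2}\varepsilon)$.*

## 6 Discussion

We determined how label noise affects the number of samples needed to learn many labels privately. Under Tsybakov noise, a single predictor can be located to within disagreement about $n^{-\rho}$, where $\rho=1/(2\kappa-1)$. Our exponent of $k$ is $\min\{1/(1+2\rho),1/2\}$. Composition is therefore suboptimal precisely when a single predictor can be located faster than $n^{-1/2}$. The same boundary separates singular from regular location families in classical estimation theory (Ibragimov and Has'minskii, 1981).

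Several questions remain. Our bounds are tight in the worst case over classes, and particular classes can be cheaper. We have not optimized the powers of $\log|\mathcal F|$ and $\log|\mathcal X|$, and we do not match the second term of (13) in all parameters when it dominates. The learner also takes the noise parameters as input.

Finally, the $k$ rounds of the learner run in time polynomial in $k$, $n$, $|\mathcal F|$ and $|\mathcal X|$, but the computation of $\nu$ ranges over an exponentially large family. A public sample of $\tilde O(1/\eta)$ unlabeled inputs can replace that step, since its empirical measure satisfies (1). It would be interesting to obtain the same running time without public data.

## Appendix A: Detailed proofs

### A.1 Proof of Proposition 1

Theorem 3.1 of Ghazi et al. (2025), with relative error $1/4$, states the following. There is an $(\varepsilon,\delta)$-private algorithm that maps $m$ points with empirical distribution $P_m$ to a nonnegative histogram $\hat h$ on $\mathcal X$. With probability at least $1-\beta/2$, every $A\in\mathcal Q$ satisfies
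$$|\hat h(A)-mP_m(A)|\le\tfrac14mP_m(A)+\Gamma,$$
where $\Gamma=O(\Gamma_0\log^{O(1)}\Gamma_0)$ and
$$\Gamma_0=\frac1\varepsilon\Big(\log m\,\log\frac1\delta\Big)^{3/2}\sqrt{\log|\mathcal X|}\,\log\frac{2|\mathcal Q|}\beta.$$
By Bernstein's inequality, with probability at least $1-\beta/2$, every $A\in\mathcal Q$ also satisfies
$$|P_m(A)-P(A)|\le\tfrac14P(A)+\frac{C\ln(4|\mathcal Q|/\beta)}m.$$
Take $\nu=\hat h/m$. Since $(3/4)^2\ge1/2$ and $(5/4)^2\le2$, (1) holds for the stated number of records. ∎

### A.2 Proof of Theorem 3

**Upper bound.** Every $P\in\mathcal P_{\kappa,\gamma}$ has margin $g=\gamma\eta^{\kappa-1}$ at every resolution $\eta\in(0,1)$. Apply Theorem 1 with accuracy and failure probability $\alpha/2$, which gives expected excess risk at most $\alpha$. Up to constants, the three terms of (3) are
$$\frac1{\gamma^2\eta^{2\kappa-1}},\qquad\frac1{\gamma\varepsilon\eta^\kappa},\qquad\frac{\sqrt k\,\eta^{3/2-\kappa}}{\gamma\varepsilon\alpha^{3/2}}.$$
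Define
$$\eta_0=\frac\alpha{120\ln(8/\alpha)},\qquad\eta_1=\Big(\frac{\alpha^3\varepsilon^2}{k\gamma^2}\Big)^{\frac1{2\kappa+1}},\qquad\eta_2=\frac\alpha{k^{1/3}},$$
and take $\eta=\min\{\eta_0,\max\{\eta_1,\eta_2\}\}$.

The third term is at most the first when $\eta\le\eta_1$, and at most the second when $\eta\le\eta_2$. One of these cases holds. The first term is at most the sum of its values at $\eta_1$ and $\eta_0$, and its value at $\eta_1$ is $n_\kappa$. The second term is at most the sum of its values at $\eta_2$ and $\eta_0$. This proves (13).

**Construction of the chain.** Consider a private learner with $n$ records and expected excess risk at most $\alpha$. Put $r=3200\alpha$. We may assume that $rn\le\sqrt k/\varepsilon$, since otherwise (14) holds. Then $\delta rn\le1/80$.

For $N\le N_0$ to be chosen, define the odd function $G$ by
$$G(a-\tfrac12)=G_a:=\frac a{8N}+3\gamma\Big(\frac{ar}N\Big)^{\kappa-1},\qquad a=1,\dots,N.$$
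Note that $G_a\le1/2$. For a fixed threshold, each index $a$ corresponds to at most two inputs. Among any $m$ inputs in $\{1,\dots,N\}$, the $l$-th smallest index is therefore at least $l/2$. For such a set $A$,
$$\mathbb E\big[y_jf_{t_j}(x)\mathbf 1[x\in A]\big]\ge\frac rN\sum_{l=1}^m\Big[\frac l{16N}+3\gamma\Big(\frac{lr}{2N}\Big)^{\kappa-1}\Big]\ge\frac{rm^2}{32N^2}+\gamma P(A)^\kappa.\tag{15}$$
Here we used $\sum_{l\le m}l^{\kappa-1}\ge m^\kappa/\kappa$ and $\kappa2^{\kappa-1}\le3$. If instead $0\in A$, the left side is at least $1/2\ge\gamma$. Thus $P_t\in\mathcal P_{\kappa,\gamma}$.

Let $\hat t_j$ be the fraction of $\{1,\dots,N\}$ on which $h_j=+1$. Then $h_j$ and $f_{t_j}$ disagree on at least $N|\hat t_j-t_j/N|$ of these inputs. By (15), the excess risk of $h_j$ is at least $r(\hat t_j-t_j/N)^2/32$. Hence (11) holds.

**Choice of $N$.** Since $(a+1)^{\kappa-1}-a^{\kappa-1}\le a^{-1/2}/2$, we have
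$$\chi\le\frac{4r}{3N}\Big[4G_1^2+2\sum_{a<N}(G_{a+1}-G_a)^2\Big]\le C\Big[\frac r{N^2}+\gamma^2\Big(\frac rN\Big)^{2\kappa-1}\ell\Big],$$
where $\ell=\ln(eN_0)$. Put $\rho=1/(2\kappa-1)\in[1/2,1]$ and
$$N=\Big\lceil C_1\max\big\{\sqrt{rn},\ r(\gamma^2n\ell)^\rho\big\}\Big\rceil.$$
For large $C_1$, this gives $n\chi\le1$. Also $N\le1+C_1\ell\sqrt k/\varepsilon\le N_0$ for large $C_0$. Theorem 2 now yields
$$\frac k{\varepsilon^2}\le C\big[rn+(rn)^2+r^3\gamma^{4\rho}\ell^{2\rho}n^{1+2\rho}\big].$$
If one of the first two terms is largest, then $n\ge c\sqrt k/(\alpha\varepsilon)$. Otherwise $n\ge c\,n_\kappa/\ell$. This proves (14). ∎

### A.3 Proof of Theorem 4

**Upper bound.** Let $f_j^*$ be a best predictor in $\mathcal F$ for label $j$. Then
$$\mathbb E\big[y_jf_j^*(x)\mathbf 1[x\in A]\big]\ge P(A)-2w,$$
so $P$ has margin $1/2$ at resolution $4w$. Theorem 1, with accuracy and failure probability $\alpha/2$, gives the sample size
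$$\tilde O\Big(\frac1{w\varepsilon}+\frac{\sqrt{kw}}{\alpha^{3/2}\varepsilon}\Big).$$
The second term dominates because $kw^3\ge\alpha^3$.

**Lower bound.** Again put $r=3200\alpha$. Since $w\le\alpha$, we may assume that $rn\le\sqrt k/\varepsilon$, and then $\delta rn\le1/80$. Choose
$$N=\Big\lceil\max\Big\{3r\sqrt{\frac nw},\ \frac{2r}w\Big\}\Big\rceil,\qquad m=\frac{wN}{2r}\ge1,\qquad G(v)=\tanh\frac v{2m}.$$
As $r/w\le3200k^{1/3}$, we have $N\le N_0$ for large $C_0$.

The predictor $f_{t_j}$ is Bayes optimal for label $j$, and its error is at most
$$\frac rN\sum_{v\in\mathbb Z+1/2}e^{-|v|/m}=\frac r{N\sinh(1/(2m))}\le\frac{2rm}N=w.$$
Thus $P_t\in\mathcal P^{\rm ag}_w$. The expected disagreement between $h_j$ and $f_{t_j}$, averaged over $j$, is at most $\alpha+2w\le3\alpha$. With $\hat t_j$ as in Appendix A.2, the left side of (11) is therefore at most $3\alpha/r\le1/100$.

Next, $G'=(1-G^2)/(2m)$, and $1-G^2$ changes by a factor of at most $e$ on an interval of length one. Hence
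$$G(v+1)-G(v)\le\frac{e\,(1-G(v)^2)}{2m}.$$
The increments of $G$ sum to at most two, so $\chi\le er/(Nm)=2er^2/(wN^2)\le1/n$. Theorem 2 gives
$$k\le C\varepsilon^2r^3\Big(\frac{n^2}w+\frac n{w^2}\Big).$$
If the first term is larger, the claim follows directly. Otherwise,
$$n\ge\frac{c\,kw^2}{\varepsilon^2\alpha^3}\ge\frac{c\sqrt{kw}}{\alpha^{3/2}\varepsilon},$$
because $kw^3\ge\alpha^3$ and $\varepsilon\le1$. ∎
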